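# Generative demixing below the sum of the complexities: Optimal sample complexity for subgaussian mixtures of Lipschitz signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of two signals from a noisy mixture $Ax^*+\sqrt m\,y^*+\eta$, where $A$ is $K$-subgaussian and the signals lie near the ranges of Lipschitz generators with metric entropies at most $D_G$ and $D_H$. Berk (2020) showed that about $K^2\log K\,(D_G+D_H)$ measurements suffice. We determine the optimal order of the sample complexity, which is smaller in three ways. The factor $K^2\log K$ on $D_H$ can be removed entirely. The factor $\log K$ on $D_G$ can be removed when $D_G$ dominates. Finally, the entropies do not add: for Gaussian matrices, order $D_G+D_H/\log(e+D_H/D_G)$ measurements suffice. The error is linear in the noise and the model mismatch, with absolute constants. We also show that least squares has sample complexity of order $K^2\log K\,D_G+K^2D_H$, which is optimal for recovering all signals at once. Both bounds come with matching lower bounds.

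## 1 Introduction

A generative network describes a class of signals as the image of a low-dimensional ball. Bora et al. [2] proved that an $L$-Lipschitz generator on a $k$-dimensional ball of radius $r$ permits stable recovery to accuracy $\delta$ from $O(k\log(Lr/\delta))$ Gaussian measurements. This order is optimal [3, 4].

In demixing, the measurements also contain a second structured signal. For convex programs, the number of measurements is governed by the sum of the two complexities [5, 6, 7]. Berk [1] proved a bound of this form for two Lipschitz generators. Its dependence on the subgaussian constant comes from the sharp deviation inequality of Jeong et al. [10]. Chen et al. [8] later obtained uniform guarantees for quantized mixtures, with a bound that is again additive and that treats the subgaussian constant as fixed. Without noise, almost every matrix separates two signals once the number of measurements exceeds their joint Minkowski dimension [9]. That theory covers neither discrete matrices nor errors linear in the noise.

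To fix the setting, let $G:\mathbb R^k\to\mathbb R^n$ and $H:\mathbb R^{k'}\to\mathbb R^m$ have Lipschitz constants $L_G$ and $L_H$, and latent balls $B^k(r)$ and $B^{k'}(r')$. We observe
$$b=Ax^*+\sqrt m\,y^*+\eta .\tag{1}$$
For $\delta>0$ put
$$D_G:=k\log\Big(3+\frac{2L_Gr}{\delta}\Big),\qquad D_H:=k'\log\Big(3+\frac{2L_Hr'}{\delta}\Big),\qquad \tilde K:=K\sqrt{\log K},$$
and
$$\Lambda(s,t):=\frac{\max\{s,t\}}{1+|\log(s/t)|}.$$
Up to constants, $\Lambda$ is the logarithmic mean. At a constant confidence level, the results compare as follows.

| Result | Decoder | Order of $m$ |
|---|---|---|
| Berk [1] | least squares | $\tilde K^2\big(D_G+D_H+(k+k')\log K\big)$ |
| Theorem 4 | least squares | $\tilde K^2D_G+K^2D_H$ |
| Theorem 3 | new | $K^2D_G+\tilde K^2\log(eD_G)+\Lambda(\tilde K^2D_G,D_H)$ |

Theorem 3 is our main result. It concerns a signal and noise fixed before $A$ is drawn, as does the statement in [1]. Theorem 4 holds for all signals and noises simultaneously. Theorem 6 shows that each is optimal in its setting. These are results on sample complexity: the new decoder searches over nets and is not computationally efficient.

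The proof of Theorem 3 cannot use a restricted eigenvalue condition, because that condition can fail at these sample sizes. Instead, we predict each coordinate of $y^*$ from the earlier measurements using exponential weights [12]. On average the prediction is accurate with weight about $e^{-D_H/m}$, and it is independent of the current row of $A$. This reduces the problem to something like regression with oblivious outliers, where d'Orsi, Novikov and Steurer [11] showed that an inlier fraction $\alpha$ costs a factor $\alpha^{-2}$ in samples. Removing $\log K$ requires two further tools: a list decoder and a multiplier inequality (Theorem 5).

**Motivation.** In corrupted sensing, $y^*$ represents interference, and a realistic model for it may be much more complex than the model for $x^*$. Moreover, sparse matrices are attractive because they are cheap to apply, and a sign matrix of density $p$ has $\tilde K^2\asymp1/p$. The earlier bound then asks for $(D_G+D_H)/p$ measurements. We show that $D_G/p+D_H$ suffice.

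## 2 Background

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B(x,R)$ for a closed ball. The letters $c,C$ denote positive absolute constants that may change between occurrences; numbered constants are fixed. Set
$$\mathcal X:=G(B^k(r)),\quad \mathcal Y:=H(B^{k'}(r')),\quad \mathcal Z:=\mathcal X\times\mathcal Y,\quad B:=[\,A\ \ \sqrt m I\,],\quad z^*:=(x^*,y^*).$$

**Definition ($K$-subgaussian matrix).** A matrix is *$K$-subgaussian* if its rows $a_i$ are independent, $\mathbb Ea_i=0$, $\mathbb Ea_ia_i^T=I$, and $\mathbb P(|\langle a_i,v\rangle|\ge t)\le2e^{-t^2/K^2}$ for all unit vectors $v$ and all $t\ge0$.

We assume $K\ge4$, which affects only constants.

**Definition ([2]).** A matrix $M$ satisfies $\text{S-REC}(\mathcal Z,\gamma,\delta)$ if $\|M(z-z')\|\ge\gamma\|z-z'\|-\delta$ for all $z,z'\in\mathcal Z$.

Call $\hat z\in\mathcal Z$ an *$\varepsilon$-minimizer* if $\|B\hat z-b\|\le\min_{z\in\mathcal Z}\|Bz-b\|+\varepsilon$. The result we improve is the following.

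**Theorem ([1, Lipschitz demixing]).** *Fix $z^*\in\mathcal Z$ and $\eta$. If*
$$m\ge C\tilde K^2\big(k\log(L_Gr\tilde K/\delta)+k'\log(L_Hr'\tilde K/\delta)\big),$$
*then with high probability any $\varepsilon$-minimizer obeys $\|\hat z-z^*\|\le C(\|\eta\|+\delta+\varepsilon)$.*

The bound in [1] also carries a mismatch term $C\tilde K\operatorname{dist}(z^*,\mathcal Z)$.

Besides standard facts on nets, Dudley's integral and Hoeffding's inequality [19], and Fano's inequality, we use two published results. For bounded $\mathcal T\subseteq\mathbb R^n$, let $\operatorname{rad}(\mathcal T):=\sup_{v\in\mathcal T}\|v\|$ and $\mathrm w(\mathcal T):=\mathbb E\sup_{v\in\mathcal T}\langle Z,v\rangle$, where $Z$ is standard Gaussian.

**Theorem A ([10, Corollary 1.2]).** *If $A\in\mathbb R^{m\times n}$ is $K$-subgaussian and $t\ge0$, then with probability at least $1-3e^{-t}$,*
$$\sup_{v\in\mathcal T}\big|\|Av\|-\sqrt m\|v\|\big|\le C\tilde K\big(\mathrm w(\mathcal T)+\sqrt t\operatorname{rad}(\mathcal T)\big).$$

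In particular, for each fixed $v$,
$$\mathbb P\big(\|Av\|>2\sqrt m\|v\|\big)\le3e^{-cm/\tilde K^2}.\tag{2}$$

**Theorem B (Talagrand's comparison inequality; see [18, Theorem 4.1]).** *If $a$ is a row of a $K$-subgaussian matrix, $0\in\mathcal T$ and $t\ge0$, then with probability at least $1-2e^{-t}$,*
$$\sup_{v\in\mathcal T}|\langle a,v\rangle|\le CK\big(\mathrm w(\mathcal T)+\sqrt t\operatorname{rad}(\mathcal T)\big).$$

### 2.1 Two remarks on the hypotheses

Centering of the rows is used in the proofs of [1], although it is absent from the definition there. It is needed: an isotropic matrix may have first column $\mathbf 1$, and then $(e_1,0)$ and $(0,\mathbf 1/\sqrt m)$ have the same mixture.

The failure probability in [1] is written $e^{-cm}$. By Theorem 6, this $c$ can be at most of order $\tilde K^{-2}$. We therefore keep the failure probability $\beta\in(0,1/8]$ explicit, and write
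$$D_\beta:=D_G+\log(1/\beta).$$

## 3 Optimal subgaussian Lipschitz demixing

We begin with two lemmas about the model $b=Ax^*+o$. In both, $A$ is $K$-subgaussian, $x^*$ and $o$ are deterministic and unknown, and $W$ is a known finite set of candidates for $o$ with $\log|W|\le D_H$.

The first lemma selects a good approximation of $x^*$ from a list. It remains useful when $D_H$ exceeds the number of measurements.

**Lemma 1 (Selection).** *Let $A$ have $m$ rows, and let $\mathcal L\subset\mathbb R^n$ be a fixed finite set. From $(A,b)$ one can select $\hat x\in\mathcal L$ so that*
$$\|\hat x-x^*\|\le5\max\big\{\operatorname{dist}(x^*,\mathcal L),\ \operatorname{dist}(o,W)/\sqrt m\big\}$$
*with probability at least $1-5|\mathcal L|\exp\big(-c\,m\,e^{-2D_H/m}/\tilde K^2\big)$.*

The second lemma produces a short list. It uses blocks of $\ell:=\lceil C_1\tilde K^2\rceil$ rows, where $C_1$ is a sufficiently large absolute constant.

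**Lemma 2 (List decoding).** *Let $S\subset\mathbb R^n$ satisfy $\log|S|\le D_G$. Let $x_0\in S$, $R_0\ge\rho>0$ and $1\le h\le\log K$. Suppose $A$ has $M\ell$ rows, where*
$$M\ge C\Big(\frac{D_G}{h}+\frac{e^{h/2}D_H}{\ell}+\log\frac{2R_0}{\rho}\Big).\tag{3}$$
*From $(A,b)$ one can compute a list $\mathcal L\subseteq S$ with $|\mathcal L|\le4^M$ and the following property. If $\bar x\in S$ is fixed and*
$$\|\bar x-x_0\|\le R_0,\qquad\|\bar x-x^*\|\le10^{-3}\rho,\qquad\operatorname{dist}(o,W)^2\le M\ell\rho^2/2,$$
*then $\operatorname{dist}(\bar x,\mathcal L)\le\rho$ with probability at least $1-e^{-M/16}$.*

Applying the two lemmas across a sequence of scales gives the main result.

**Theorem 3 (Optimal Lipschitz demixing).** *Let $A\in\mathbb R^{m\times n}$ be $K$-subgaussian, and suppose $m\ge Cm_\star$, where*
$$m_\star:=K^2D_G+\tilde K^2\log(D_G/\beta)+\Lambda(\tilde K^2D_\beta,\,D_H).$$
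*There is a deterministic decoder $\hat z=\hat z(A,b)\in\mathcal Z$ such that, for every fixed $z^*\in\mathbb R^n\times\mathbb R^m$ and $\eta\in\mathbb R^m$, with probability at least $1-\beta$,*
$$\|\hat z-z^*\|\le C\operatorname{dist}(z^*,\mathcal Z)+\frac{C\|\eta\|}{\sqrt m}+\delta .$$
*The decoder uses $G$, $H$ and the parameters in $m_\star$. It does not need the noise level, the mismatch, or the distribution of $A$.*

Three consequences show the size of the improvement.

1. Since $\Lambda(s,t)\le s+t$, it suffices that $m\ge C(\tilde K^2D_\beta+D_H)$. The coefficient of $D_H$ is independent of $K$.
2. For $0<\vartheta\le1$ we have $\Lambda(s,t)\le s/(\vartheta\log K)+K^\vartheta t$, by considering whether $s\ge K^\vartheta t$. So for constant $\beta$ and $D_G\ge\log^2K$, it suffices that $m\ge C(\vartheta^{-1}K^2D_G+K^\vartheta D_H)$. The removal of $\log K$ applies even to compressed sensing, where $H=0$.
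3. For Gaussian or Rademacher matrices, it suffices that $m\ge C\big(D_\beta+D_H/\log(e+D_H/D_\beta)\big)$.

The estimator of [1] also needs fewer measurements than was known.

**Theorem 4 (Uniform demixing).** *Let $A$ be $K$-subgaussian and $m\ge C(\tilde K^2D_\beta+K^2D_H)$. With probability at least $1-\beta$, the matrix $m^{-1/2}B$ satisfies $\text{S-REC}(\mathcal Z,1/2,\delta)$. On this event, for all $z^*\in\mathcal Z$ and all $\eta$, every $\varepsilon$-minimizer obeys*
$$\|\hat z-z^*\|\le\frac{4\|\eta\|+2\varepsilon}{\sqrt m}+2\delta .$$

For a fixed $z^*\notin\mathcal Z$, (2) lets us absorb the mismatch into $\eta$, adding $C\operatorname{dist}(z^*,\mathcal Z)$ to the error. The proofs for this section are in Appendix A.

## 4 Improved constant for multiplier processes

The factor $\tilde K$ in Theorem A is optimal [10]. Lemma 2 avoids paying it on the entropy by using sums $\sum_i\zeta_ia_i$ in which $\zeta_i$ depends on $a_i$. General bounds for such sums involve a moment of $\zeta_i$ of order above two [17], which in our application grows with $K$. The next result needs only a second moment and a crude uniform bound. Write $\mathbb E_{i-1}$ for expectation conditional on the rows preceding $a_i$.

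**Theorem 5 (Multiplier inequality).** *Let $a_1,\dots,a_\ell$ be the rows of a $K$-subgaussian matrix. Let $\zeta_i$ be a function of $a_1,\dots,a_i$ with $\mathbb E_{i-1}\zeta_i^2\le4$ and $|\zeta_i|\le J$, where $J\ge2$ is an integer. Let $\pi$ be a finitely supported measure on $\mathcal B(0,2)$ of mass at most one, and set*
$$\Phi(\theta):=\log\Big(1+\sum_v\pi(v)e^{\langle\theta,v\rangle}\Big).$$
*Then for all $\mu,h>0$,*
$$\mathbb E\,\Phi\Big(\mu\sum_{i=1}^\ell\big(\zeta_ia_i-\mathbb E_{i-1}\zeta_ia_i\big)\Big)\le\log2+2h+C\mu^2K^2\ell\Big(1+\frac{\log J}{h}\Big).$$

The proof, in Appendix B, smooths $\Phi$ and applies Theorem B to the polars of the sublevel sets of its Bregman divergence.

## 5 Lower bounds

Let $p\in(0,1)$ solve $p\log(e/p)=8/K^2$. The *sparse sign matrix* has independent entries equal to $\pm p^{-1/2}$ with probability $p/2$ each, and to $0$ otherwise. Such entries show that Theorem A is sharp [10]. As in [3, 4], we obtain lower bounds by placing a hard set inside the range of a generator.

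**Theorem 6 (Optimality).** *Suppose $m\ge k'$, $n\ge e^{D_G}$ and $\min\{L_Gr,L_Hr'\}\ge CK^2\delta$. The sparse sign matrix is $K$-subgaussian, and the following hold for it with $\eta=0$.*

*(a) If $m\le cm_\star$, there are generators with the given parameters such that every decoder has $\mathbb P(\|\hat z-z^*\|>\delta)>\beta$ for some fixed $z^*\in\mathcal Z$.*

*(b) If $m\le c(\tilde K^2D_\beta+K^2D_H)$, there are generators with the given parameters such that $0\in\mathcal Z$ and, with probability greater than $\beta$, some $z\in\mathcal Z$ has $Bz=0$ and $\|z\|\ge3\delta$.*

On the event in (b), no decoder is $\delta$-accurate on all of $\mathcal Z$. Least squares then has an inaccurate exact minimizer even for the fixed signal $z^*=0$, so Theorem 3 cannot hold for all least-squares minimizers. The condition $m\ge k'$ is part of the setting of [1]. The proof is in Appendix C.

## 6 Conclusion

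We have determined, up to absolute constants and in the range of Theorem 6, the worst-case sample complexity of Lipschitz demixing with $K$-subgaussian matrices. For uniform recovery it is a weighted sum of the two entropies. For a fixed signal it involves their weighted logarithmic mean, and can be far smaller.

Our lower bounds use one ensemble and a large ambient dimension, so particular ensembles or small $n$ may allow better bounds. It also remains open whether an efficient algorithm attains Theorem 3 for natural classes of networks, and whether the theorem holds when the signal is fixed but the noise depends on $A$.

## A Proofs for §3

Throughout, $\epsilon_0:=10^{-3}$, and ties are broken in a fixed order.

### A.1 Auxiliary results

**Proposition 7 (Moments).** *Let $a$ be a row of a $K$-subgaussian matrix, $\|v\|\le1$ and $X=\langle a,v\rangle$. Then for $0\le s\le\log K$,*
$$\mathbb EX^4e^{|X|/\tilde K}\le C\tilde K^2,\qquad\mathbb EX^2e^{s|X|/\tilde K}\le Ce^{3s}.$$

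*Proof.* On $\{|X|\le3\tilde K\}$, both bounds follow from $\mathbb EX^2\le1$. On the complement, put $Y=X^2/K^2>9\log K$. There $s|X|/\tilde K\le Y/3$ for all $s\le\log K$, including $s=1$. Since $\mathbb P(Y\ge y)\le2e^{-y}$, the complement contributes to either expectation at most
$$K^4\,\mathbb E[Y^2e^{Y/3};\,Y>9\log K]\le CK^4\,\mathbb E[e^{Y/2};\,Y>9\log K]\le CK^{-1/2}.\qquad\square$$

**The tracker.** Fix $\tau>0$ and a probability measure $\nu$ on $W$ with full support. The tracker processes real inputs $t_i$ in order, indexed by a set of rows. Its current measure $\nu_i$, initially $\nu$, defines the function
$$f_i(t):=\tau\sum_{w\in W}\nu_i(w)\tanh\frac{t-w_i}{\tau}.$$
On reading $t_i$, it replaces $\nu_i$ by the probability measure
$$w\mapsto\nu_i(w)\operatorname{sech}^2\Big(\frac{t_i-w_i}{\tau}\Big)\Big/f_i'(t_i).$$
Thus $f_i$ depends only on earlier inputs. Let $\nu^+$ be the final measure. Multiplying the updates and using $\operatorname{sech}^2s\ge e^{-s^2}$ gives, for every $w\in W$,
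$$\log\frac{\nu^+(w)}{\nu(w)}\ge\sum_i\log\frac1{f_i'(t_i)}-\frac1{\tau^2}\sum_i(t_i-w_i)^2.\tag{4}$$

Since $\tanh'=1-\tanh^2$, each $f=f_i$ satisfies
$$0<f'\le1,\qquad f^2\le\tau^2(1-f'),\qquad|f''|\le2f'/\tau.\tag{5}$$
Since $\tanh$ is $1$-Lipschitz, it also satisfies
$$1-f'(s)\le2\big(1-f'(t)\big)+2(s-t)^2/\tau^2.\tag{6}$$

**Proposition 8 (Linearization).** *There is an absolute constant $C_0\ge10^3$ with the following property. Let $f$ satisfy (5) with $\tau=C_0\tilde K$, let $\|u\|\le2$, and put $\xi=\langle a,u\rangle$. Then for all $t\in\mathbb R$,*
$$\|\mathbb E[f(t+\xi)a]-f'(t)u\|\le\epsilon_0f'(t),\qquad|\mathbb Ef'(t+\xi)-f'(t)|\le\epsilon_0f'(t).$$

*Proof.* By (5), $f'(t+s)\le e^{2|s|/\tau}f'(t)$. Taylor's theorem then gives
$$|f(t+\xi)-f(t)-f'(t)\xi|\le\frac{f'(t)}{\tau}\,\xi^2e^{2|\xi|/\tau},\qquad|f'(t+\xi)-f'(t)|\le\frac{2f'(t)}{\tau}\,|\xi|e^{2|\xi|/\tau}.$$
We have $\mathbb Ea=0$ and $\mathbb E\xi a=u$. Isotropy gives $\|\mathbb E[Ya]\|\le(\mathbb EY^2)^{1/2}$ for any scalar random variable $Y$. By Proposition 7 with $X=\xi/2$, both errors are at most $Cf'(t)/C_0$. $\square$

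The next fact is the ball-growing decomposition of [14, 15].

**Proposition 9 (Rounding).** *For a finite $S\subset\mathbb R^n$ and $\rho>0$ there is a map $\varphi_\rho:S\to S$ with $\|\varphi_\rho(x)-x\|\le2\rho\log_2|S|$ that takes at most $1+\log_2|S|$ values on any ball of radius $\rho$.*

*Proof.* Work in phases. At the start of a phase, let $U$ be the set of unassigned points. Pick $x\in U$ and the least integer $j\ge0$ with
$$|U\cap\mathcal B(x,2\rho(j+1))|\le2\,|U\cap\mathcal B(x,2\rho j)|.$$
Then $j\le\log_2|S|$. Assign the points of $U$ in the smaller ball to $x$, remove the larger ball from $U$, and repeat until $U$ is empty.

Each phase assigns at least half of the unassigned points, so there are at most $1+\log_2|S|$ phases. Clusters from one phase are more than $2\rho$ apart, so a ball of radius $\rho$ meets at most one of them. $\square$

### A.2 Proof of Lemma 1

We construct pairwise tests and combine them by Birgé's rule [13]. Put $\alpha:=e^{-1-D_H/m}$.

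For distinct $x,x'\in\mathcal L$, let $v=x'-x$ and $d=\|v\|$. Run the tracker from the uniform measure, with $\tau=C_0\tilde Kd$, on the inputs $t_i=b_i-\langle a_i,x'\rangle$. Set
$$U_i:=d^{-2}\langle a_i,v\rangle\,f_i\big(b_i-\langle a_i,x\rangle\big),\qquad V_i:=f_i'(t_i).$$
Say that $x'$ *beats* $x$ if $\sum_i(U_i-V_i/2)\ge\alpha m/16$. Let $R(x)$ be the largest distance from $x$ to a point that beats it, or $0$ if there is none. Let $\hat x$ minimize $R$.

Let $\rho$ be the maximum in the statement, and let $\bar x\in\mathcal L$ and $\bar w\in W$ be nearest to $x^*$ and $o$. We show that, with the stated probability, every point farther than $4\rho$ from $\bar x$ is beaten by $\bar x$ and does not beat $\bar x$. Every such point then has $R>4\rho\ge R(\bar x)$. Hence $\|\hat x-\bar x\|\le4\rho$, which proves the lemma.

Fix a pair $(x,x')$ containing $\bar x$, with $d>4\rho$. The test is scale invariant, so assume $d=1$. Both points lie within distance $2$ of $x^*$. Proposition 8 with $t=o_i$ gives
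$$\big|\mathbb E_{i-1}U_i-f_i'(o_i)\langle v,x^*-x\rangle\big|\le\epsilon_0f_i'(o_i),\qquad\big|\mathbb E_{i-1}V_i-f_i'(o_i)\big|\le\epsilon_0f_i'(o_i).$$
If $x=\bar x$, then $\langle v,x^*-x\rangle\le1/4$, and we put $Y_i:=U_i-V_i/2$. If $x'=\bar x$, then $\langle v,x^*-x\rangle\ge3/4$, and we put $Y_i:=5V_i/8-U_i$. In both cases,
$$\mathbb E_{i-1}Y_i\le0,\qquad|Y_i|\le\tau|\langle a_i,v\rangle|+1.$$
For $0<\lambda\le1/(C_0\tilde K^2)$, Proposition 7 yields
$$\mathbb E_{i-1}e^{\lambda Y_i}\le1+\lambda^2\,\mathbb E_{i-1}Y_i^2e^{\lambda|Y_i|}\le e^{C\lambda^2\tilde K^2}.$$
Taking $\lambda=c\alpha/\tilde K^2$, we find that $\sum_iY_i<\alpha m/16$ except with probability $e^{-c\alpha^2m/\tilde K^2}$. If $x=\bar x$, this says that $x'$ does not beat $\bar x$.

Now let $x'=\bar x$. By (2), except with probability $3e^{-cm/\tilde K^2}$, the input vector satisfies
$$\|t-\bar w\|\le\|A(x^*-\bar x)\|+\|o-\bar w\|\le\sqrt m.$$
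Then (4) gives $\sum_i\log(1/V_i)\le D_H+m$, so $\sum_iV_i\ge\alpha m$ by the inequality of arithmetic and geometric means. Therefore
$$\sum_i(U_i-V_i/2)=\tfrac18\sum_iV_i-\sum_iY_i\ge\alpha m/16,$$
and $\bar x$ beats $x$. A union bound over $\mathcal L$ finishes the proof. $\square$

### A.3 Proof of Lemma 2

**The list.** Divide the rows into $M$ blocks of size $\ell$. A *state* $(x_\circ,R,\pi,\nu)$ consists of a centre in $S$, a radius, and probability measures on $S$ and $W$. The initial state has centre $x_0$, radius $R_0$ and uniform measures.

Given a state and the next block $I$, run the tracker from $\nu$, with $\tau=C_0\tilde KR$, on $t_i=b_i-\langle a_i,x_\circ\rangle$ for $i\in I$. This yields the functions $f_i$ and a measure $\nu^+$. With $\lambda:=2^{11}h$, define
$$g:=\frac1\ell\sum_{i\in I}f_i(t_i)a_i,\qquad\pi^+(x)\propto\pi(x)\,\mathbf 1\{\|x-x_\circ\|\le R\}\exp\Big(-\frac{\lambda\|x-x_\circ-g\|^2}{2R^2}\Big).$$
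If all these weights vanish, put $\pi^+=\pi$. Let $x_\circ^+$ maximize $\pi^+(\mathcal B(x,R/4))$ over $x\in S$.

The state has four successors. We may change nothing, replace $\nu$ by $\nu^+$, replace $\pi$ by $\pi^+$, or replace $(x_\circ,R)$ by $(x_\circ^+,R/2)$. The list consists of the centres of the $4^M$ final states.

**Progress in one block.** Let $\bar w\in W$ be nearest to $o$. Call a block *quiet* if $\sum_{i\in I}(o_i-\bar w_i)^2\le\ell\rho^2$. At least $M/2$ blocks are quiet. Put $Q:=\epsilon_0\ell e^{-h/2}$.

*Claim. Fix a state with $R>\rho$, $\|\bar x-x_\circ\|\le R$ and $\pi(\bar x)>0$. On a quiet block, with probability at least $1/2$, one of the following holds:*
$$\text{(a) }\ \nu^+(\bar w)\ge e^{Q/4}\nu(\bar w),\qquad\text{(b) }\ \pi^+(\bar x)\ge e^h\pi(\bar x),\qquad\text{(c) }\ \|x_\circ^+-\bar x\|\le R/2.$$

To prove the claim, rescale so that $R=1$. Put $u=x^*-x_\circ$ and $\xi_i=\langle a_i,u\rangle$, so that $\|u\|\le2$ and $t_i=o_i+\xi_i$. With all indices ranging over $I$, define
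$$q_i:=1-f_i'(o_i),\qquad\chi_i:=\mathbf 1\Big\{\sum_{j\le i}q_j\le Q\Big\},\qquad\zeta_i:=f_i(t_i)-f_i(o_i),$$
$$g_1:=\frac1\ell\sum_i\chi_if_i(o_i)a_i,\qquad g_2:=\frac1\ell\sum_i\big(\zeta_ia_i-\mathbb E_{i-1}\zeta_ia_i\big).$$
The quantities $q_i$, $\chi_i$ and $f_i(o_i)$ depend only on rows before $a_i$. The function
$$\Phi(\theta):=\log\Big(1+\sum_{x\in S\cap\mathcal B(x_\circ,1)}\pi(x)e^{\langle\theta,x-\bar x\rangle}\Big)$$
is nonnegative, convex and $2$-Lipschitz.

We first bound $\mathbb E\Phi(2\lambda g_1)$. For $\|v\|\le2$, write $2\lambda\langle g_1,v\rangle=\sum_is_i\langle a_i,v/2\rangle/\tilde K$ with $s_i=4\lambda\tilde K\chi_if_i(o_i)/\ell$. By (5), $|s_i|\le s\chi_i\sqrt{q_i}$, where
$$s:=2^{13}C_0h\tilde K^2/\ell\le h/12$$
for large $C_1$. Centering and Proposition 7 give
$$\mathbb E_{i-1}\exp\big(s_i\langle a_i,v/2\rangle/\tilde K\big)\le\exp\big(Cs^2e^{h/4}\chi_iq_i/\tilde K^2\big).$$
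Since $\sum_i\chi_iq_i\le Q$ always, the associated exponential supermartingale yields
$$\log\mathbb Ee^{2\lambda\langle g_1,v\rangle}\le\frac{Cs^2e^{h/4}Q}{\tilde K^2}\le\frac{CC_0^2h^2e^{-h/4}}{C_1}\le1$$
for large $C_1$. By Jensen's inequality, $\mathbb E\Phi(2\lambda g_1)\le2$.

Next, $|\zeta_i|\le\min\{|\xi_i|,2\tau\}$ by (5). Apply Theorem 5 with $\mu=2\lambda/\ell$ and $J=\lceil2\tau\rceil$. As $h\le\log K$, for large $C_1$ we get
$$\mathbb E\Phi(2\lambda g_2)\le3h+ChK^2(h+\log J)/\ell\le4h.$$
Two applications of Markov's inequality show that, with probability at least $1/2$,
$$\tfrac12\Phi(2\lambda g_1)+\tfrac12\Phi(2\lambda g_2)\le12h\qquad\text{and}\qquad\sum_i\xi_i^2\le16\ell.\tag{7}$$
Assume (7).

*Suppose $\sum_iq_i>Q$.* By (6),
$$\log(1/f_i'(t_i))\ge1-f_i'(t_i)\ge q_i/2-\xi_i^2/\tau^2.$$
Also $\sum_i(t_i-\bar w_i)^2\le34\ell$, because the block is quiet. Since $\tau^2\ge10^6e^{h/2}$, (4) gives
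$$\log\frac{\nu^+(\bar w)}{\nu(\bar w)}\ge\frac Q2-\frac{50\ell}{\tau^2}\ge\frac Q4,$$
which is (a).

*Suppose $\sum_iq_i\le Q$.* Every $\chi_i$ equals $1$. Hence $\bar g:=x_\circ+g-\bar x$ equals $g_1+g_2+g_3$, where
$$g_3:=\frac1\ell\sum_i\mathbb E_{i-1}\zeta_ia_i-u+(x^*-\bar x).$$
Proposition 8 gives $\|g_3\|\le\epsilon_0+2Q/\ell+\epsilon_0\le4\epsilon_0$. By (7), $\Phi(\lambda\bar g)\le12h+8\epsilon_0\lambda\le32h$. For $x\in S\cap\mathcal B(x_\circ,1)$,
$$\pi^+(x)=\frac{\pi^+(\bar x)}{\pi(\bar x)}\,\pi(x)\exp\Big(-\frac\lambda2\|x-\bar x\|^2+\lambda\langle\bar g,x-\bar x\rangle\Big).$$
If (b) fails, summing this identity gives
$$\pi^+\{x:\|x-\bar x\|>1/4\}\le e^{h-\lambda/32+32h}=e^{-31h}<1/2.$$
The balls of radius $1/4$ about $\bar x$ and $x_\circ^+$ then both have mass above $1/2$. They must intersect, which gives (c) and proves the claim.

**A successful path.** Follow a path through the tree of states as follows. On a quiet block with $R>\rho$, make the replacement corresponding to the first of (a), (b), (c) that holds. In every other situation change nothing. The conditions $\|\bar x-x_\circ\|\le R$ and $\pi(\bar x)>0$ persist, and the state entering a block depends only on earlier blocks.

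Initially $\nu(\bar w)\ge e^{-D_H}$ and $\pi(\bar x)\ge e^{-D_G}$. So the number of replacements is at most
$$4D_H/Q+D_G/h+\lceil\log_2(R_0/\rho)\rceil\le M/8,$$
by (3). While $R>\rho$, each quiet block causes a replacement with conditional probability at least $1/2$. By Hoeffding's inequality, the final radius therefore exceeds $\rho$ with probability at most
$$\mathbb P\big(\mathrm{Bin}(\lceil M/2\rceil,1/2)\le M/8\big)\le e^{-M/16}.$$
Otherwise the final centre is within $\rho$ of $\bar x$. $\square$

### A.4 Proof of Theorem 3

Put $\sigma:=\operatorname{dist}(z^*,\mathcal Z)+\|\eta\|/\sqrt m+\delta$. It suffices to obtain error $C\sigma$, since replacing $\delta$ by $\delta/C$ changes $m_\star$ by a constant factor. Below, $C'$ denotes a constant that can be made as large as needed by increasing the constant in $m\ge Cm_\star$.

Images of nets of the latent balls give $\delta$-nets $S\subseteq\mathcal X$ and $T\subseteq\mathcal Y$ with $\log|S|\le D_G$ and $\log|T|\le D_H$. Put $o=\sqrt m\,y^*+\eta$ and $W=\sqrt m\,T$, and let $\bar x\in S$ be nearest to $x^*$. Then
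$$\|\bar x-x^*\|\le\sigma,\qquad\operatorname{dist}(o,W)\le\sigma\sqrt m.$$
When using a subset of the rows, we restrict $o$ and $W$ to those coordinates.

We first show that any fixed set of $m'\ge m/3$ rows yields $\hat x\in S$ with
$$\mathbb P(\|\hat x-x^*\|>C\sigma)\le\beta/4.\tag{8}$$
Write $\Gamma:=\tilde K^2D_\beta$.

**Case 1: $D_H\ge\Gamma$.** Let $\kappa=D_H/\Gamma$, so that $m'\ge C'D_H/\log(e\kappa)$. For $C'\ge4$, the inequality $\log y\le\sqrt y$ gives
$$m'e^{-2D_H/m'}\ge\frac{C'\Gamma\kappa}{\sqrt{e\kappa}\,\log(e\kappa)}\ge\frac{C'\Gamma}{e}.$$
Lemma 1 with $\mathcal L=S$ proves (8).

**Case 2: $D_H<\Gamma$.** Let $\kappa=\Gamma/D_H$ and $h=\min\{\log K,\log(e\kappa)\}$. We have
$$\Lambda(\Gamma,D_H)=\frac{\Gamma}{\log(e\kappa)}\ge\frac{\sqrt{e\kappa}}{e}D_H\ge e^{h/2-1}D_H.$$
The hypothesis on $m$ therefore implies
$$m\ge C'\max\big\{\tilde K^2D_G/h,\ \ e^{h/2}D_H,\ \ \tilde K^2\log(D_G/\beta)\big\}.\tag{9}$$

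Set $M=\lfloor\gamma m/\ell\rfloor$ for a small absolute constant $\gamma\le1/6$. Use $M\ell$ rows for list decoding. Use the remaining rows, which number at least $m/6\ge D_H$, for selection. Choose $\gamma$ so small that Lemma 1 fails with probability at most $5e^{-M}$ on any fixed list of size at most $4^M$. For large $C'$, we also have $M\ell\ge\gamma m/2$.

Put $N=1+\log_2|S|$ and $\rho_j=2^{-j}(2L_Gr+\delta)$. Let $j_*$ be the first index with $\rho_{j_*}\le\delta$. Both $N$ and $j_*$ are at most $3D_G$. Start from any $x_0\in S$, and for $j=0,\dots,j_*-1$ perform these steps.

1. Apply Lemma 2 with centre $\varphi_{\rho_j}(x_j)$, radius $2N\rho_j$ and target accuracy $\rho_j/20$. Condition (3) follows from (9).
2. Select a point $x'$ from the resulting list by Lemma 1.
3. Put $x_{j+1}=x'$ if $\|x'-x_j\|\le2\rho_j$, and $x_{j+1}=x_j$ otherwise.

The output is $\hat x=x_{j_*}$. Geometrically shrinking steps remove the need to know $\sigma$, as in [16].

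Let $C_2$ be a large absolute constant. Consider an index $j$ with $\rho_j\ge C_2\sigma$ and a *fixed* centre in $\varphi_{\rho_j}(S\cap\mathcal B(\bar x,\rho_j))$. This centre is within $2N\rho_j$ of $\bar x$, and the other hypotheses of Lemma 2 hold for large $C_2$. The list is independent of the selection rows. Hence, except with probability $6e^{-M/16}$, steps 1 and 2 give
$$\|x'-\bar x\|\le5\max\{\rho_j/20+\sigma,\ \sqrt6\,\sigma\}+\sigma\le\rho_j/2.\tag{10}$$

By Proposition 9, there are at most $j_*N\le9D_G^2$ such pairs of an index and a centre, and this collection does not depend on $A$. So (10) holds for all of them except with probability $54D_G^2e^{-M/16}$, which is at most $\beta/4$ by (9).

On this event, induction gives $\|x_j-\bar x\|\le\rho_j$ up to and including the first index $j_0$ with $\rho_{j_0}<C_2\sigma$. Indeed, under the induction hypothesis the centre used belongs to the collection, and (10) ensures that step 3 accepts $x'$. We have $j_0\le j_*$ because $\sigma\ge\delta$. The later steps move the iterate by at most $4\rho_{j_0}$ in total. Thus $\|\hat x-x^*\|\le5C_2\sigma+\sigma$, proving (8).

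**Recovering $y^*$.** Split the rows into two sets $I_1,I_2$, each of size at least $m/3$. Let $\hat x^{(1)},\hat x^{(2)}$ be the corresponding estimates from (8). Define
$$\tilde y_{I_1}:=m^{-1/2}(b-A\hat x^{(2)})_{I_1},\qquad\tilde y_{I_2}:=m^{-1/2}(b-A\hat x^{(1)})_{I_2}.$$
Each estimate is independent of the rows applied to it. By (2) and (8), both estimates are within $C\sigma$ of $x^*$ and $\|\tilde y-y^*\|\le C\sigma$, except with probability $\beta/2+6e^{-cm/\tilde K^2}\le\beta$.

Let $\hat y\in T$ be nearest to $\tilde y$. Then
$$\|\hat y-y^*\|\le2\|\tilde y-y^*\|+\operatorname{dist}(y^*,T)\le C\sigma.$$
Output $\hat z=(\hat x^{(1)},\hat y)$. $\square$

### A.5 Proof of Theorem 4

Take $S$ and $T$ as above, and put $\mathcal T=(\mathcal X-\mathcal X)\cap\mathcal B(0,\delta)$. This set has a $t$-net of size at most $(1+8L_Gr/t)^{2k}$, so Dudley's inequality gives $\mathrm w(\mathcal T)\le C\delta\sqrt{D_G}$. The normalized nonzero elements of $S-S$ form a set of width at most $C\sqrt{D_G}$. By Theorem A, except with probability $\beta/2$,
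$$\|Av\|\le2\delta\sqrt m\quad(v\in\mathcal T),\qquad\|Av\|^2\ge\tfrac m2\|v\|^2\quad(v\in S-S).$$

For fixed $v$ and $y$, Hoeffding's inequality for centered subgaussian sums gives
$$\mathbb P\big(|\langle Av,y\rangle|>\tfrac14\sqrt m\|v\|\|y\|\big)\le2e^{-cm/K^2}.$$
Take a union bound over the at most $e^{2D_G+2D_H}$ pairs in $(S-S)\times(T-T)$. Except with a further probability $\beta/2$, all these pairs satisfy
$$\tfrac1m\|Av+\sqrt m\,y\|^2\ge\tfrac12\|v\|^2+\|y\|^2-\tfrac12\|v\|\|y\|\ge\tfrac14\big(\|v\|^2+\|y\|^2\big).$$

Every $z\in\mathcal Z$ has a point $\bar z\in S\times T$ with $\|z-\bar z\|\le\sqrt2\delta$ and $\|B(z-\bar z)\|\le3\delta\sqrt m$. Hence $m^{-1/2}B$ satisfies $\text{S-REC}(\mathcal Z,1/2,8\delta)$. Replacing $\delta$ by $\delta/8$ proves the first assertion. The second follows because an $\varepsilon$-minimizer has $\|B(\hat z-z^*)\|\le2\|\eta\|+\varepsilon$. $\square$

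## B Proofs for §4

### B.1 Proof of Theorem 5

**Smoothing.** Consider the Moreau envelope
$$\bar\Phi(\theta):=\min_{\theta'}\Big\{\Phi(\theta')+\frac{\|\theta-\theta'\|^2}{2h}\Big\}.$$
It is convex and has a $(1/h)$-Lipschitz gradient. Since $\Phi$ is $2$-Lipschitz, $\Phi-2h\le\bar\Phi\le\Phi$.

Fix $\theta$ and put
$$\Psi(d):=\bar\Phi(\theta+d)-\bar\Phi(\theta)-\langle\nabla\bar\Phi(\theta),d\rangle.$$
This function is convex, and $0\le\Psi(d)\le\|d\|^2/(2h)$. For standard Gaussian $Z$, Jensen's inequality gives $\mathbb E\Phi(\theta'+\kappa Z)\le\Phi(\theta')+2\kappa^2$. Take $\theta'$ to be the minimizer defining $\bar\Phi(\theta)$, and use $\theta'+\kappa Z$ as a competitor for $\bar\Phi(\theta+\kappa Z)$. This gives
$$\mathbb E\Psi(\kappa Z)\le2\kappa^2\qquad(\kappa\in\mathbb R).\tag{11}$$

**A tail bound.** For $s>0$, the closed convex set $\mathcal C=\{\Psi\le s\}$ contains $\mathcal B(0,\sqrt{2hs})$. Its polar $\mathcal C^\circ$ therefore has radius at most $(2hs)^{-1/2}$, and it contains $0$. The gauge of $\mathcal C$ is $\|d\|_{\mathcal C}=\sup_{v\in\mathcal C^\circ}\langle d,v\rangle$. Convexity and $\Psi(0)=0$ imply $\|d\|_{\mathcal C}\le1+\Psi(d)/s$. By (11),
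$$\sqrt s\,\mathrm w(\mathcal C^\circ)=\mathbb E\|\sqrt sZ\|_{\mathcal C}\le3.$$

For a row $a$, Theorem B now gives $\|\pm a\|_{\mathcal C}\le CK(1+\sqrt{t/h})/\sqrt s$ with probability at least $1-2e^{-t}$. Given $\kappa\ne0$, choose $s$ so that this bound equals $1/|\kappa|$. Then $\kappa a\in\mathcal C$ on that event. Thus, for an absolute constant $C_3$,
$$\mathbb P\big(\Psi(\kappa a)>C_3K^2\kappa^2(1+t/h)\big)\le2e^{-t}\qquad(t\ge0).\tag{12}$$

**One row.** Let $\zeta$ be any function of $a$ with $|\zeta|\le J$ and $\mathbb E\zeta^2\le4$. By (12) and a union bound, there is a random variable $U\ge0$ with $\mathbb P(U>t)\le4Je^{-t}$ such that
$$\Psi(2\mu ja)\le4C_3K^2\mu^2j^2(1+U/h)\qquad\text{for all integers }|j|\le J.$$
Put $\bar\zeta=\lceil|\zeta|\rceil$, so that $\bar\zeta\le J$ and $\mathbb E\bar\zeta^2\le10$. With $t_0=\log(4J^3)$,
$$\mathbb E\bar\zeta^2U\le10t_0+J^2\,\mathbb E(U-t_0)_+\le10t_0+1.$$
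Since $\Psi$ is nondecreasing along rays from the origin,
$$\mathbb E\Psi(\pm2\mu\zeta a)\le4C_3K^2\mu^2\,\mathbb E\bar\zeta^2(1+U/h)\le C\mu^2K^2\Big(1+\frac{\log J}{h}\Big).$$

The vector $d=\mu(\zeta a-\mathbb E\zeta a)$ is centered. Convexity and Jensen's inequality give
$$\mathbb E\bar\Phi(\theta+d)-\bar\Phi(\theta)=\mathbb E\Psi(d)\le\tfrac12\mathbb E\Psi(2\mu\zeta a)+\tfrac12\mathbb E\Psi(-2\mu\zeta a)\le C\mu^2K^2\Big(1+\frac{\log J}{h}\Big).$$
Apply this to each row conditionally on the earlier rows, with $\theta$ the preceding partial sum. Summing, and using $\bar\Phi(0)\le\log2$ and $\Phi\le\bar\Phi+2h$, proves the theorem. $\square$

## C Proofs for §5

### C.1 Auxiliary results

**The matrix.** Put $L_p=\log(e/p)$. From $pL_p=8/K^2$ we get $p\le8/K^2\le1/2$. From $L_p\le\sqrt{e/p}$ we get $p\ge K^{-4}$. Hence $\log K\le L_p\le5\log K$, and
$$\tilde K^{-2}\le p\le8\tilde K^{-2}.$$

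We claim that $\log(1+p(\cosh t-1))\le2t^2/L_p$. If $|t|\ge L_p/2$, the left side is at most $|t|$, which suffices. Otherwise it is at most $\frac12pt^2e^{L_p/2}=\frac12t^2e^{1-L_p/2}\le t^2/L_p$.

By independence, a row $a$ satisfies
$$\mathbb Ee^{\lambda\langle a,v\rangle}\le e^{2\lambda^2/(pL_p)}=e^{\lambda^2K^2/4}$$
for unit $v$. Chernoff's bound shows that $A$ is $K$-subgaussian.

A column vanishes with probability $(1-p)^m\ge e^{-2pm}$. Consequently,
$$\mathbb P(\text{one of }d\text{ given columns vanishes})\ge\tfrac12\min\{1,de^{-2pm}\}.\tag{13}$$

**Proposition 10 (Embedding).** *Any set of at most $(Lr/2R)^k$ points of norm at most $R$ is contained in the image of $B^k(r)$ under an $L$-Lipschitz map.*

*Proof.* By volume comparison, a maximal $(2R/L)$-separated subset of $B^k(r)$ has at least $(Lr/2R)^k$ points. Assign one such point $u_j$ to each target $x_j$, and use the map
$$u\mapsto\sum_j(1-L\|u-u_j\|/R)_+\,x_j.$$
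The summands are $L$-Lipschitz and are supported on balls with disjoint interiors, so the sum is $L$-Lipschitz. $\square$

Put $\Delta=3\delta$ and $N=\lceil e^{D_G/2}\rceil$. The hypotheses of Theorem 6 make $D_G$ larger than any prescribed constant. They also give, by Proposition 10, a generator $G_0$ whose range contains $0,\Delta e_1,\dots,\Delta e_N$.

### C.2 Proof of Theorem 6(a)

Suppose that for every pair of generators some decoder is $\delta$-accurate with probability at least $1-\beta$ at each $z^*\in\mathcal Z$. We show that $m$ is at least a constant multiple of each term of $m_\star$.

**First term.** Take $G=G_0$ and $H=0$, and let $x^*=\Delta e_j$ with $j$ uniform in $\{1,\dots,N\}$. Each coordinate of $b$ has Shannon entropy at most $2pL_p=16/K^2$. Since $A$ is independent of $j$, Fano's inequality gives
$$(1-\beta)\log N-\log2\le16m/K^2.$$
Hence $m\ge cK^2D_G$.

**Second term.** Let $d=\lfloor\min\{K,D_G/2\}\rfloor$ and $H=0$. The cube $\Delta\{0,1\}^d$, placed in the first $d$ coordinates, has radius at most $\Delta\sqrt K$. By Proposition 10 it lies in the range of an admissible $G$.

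Take $x^*$ uniform on the cube. If one of the first $d$ columns vanishes, the decoder errs with conditional probability at least $1/2$. By (13) and $\beta\le1/8$, this forces $de^{-2pm}\le4\beta$, so
$$m\ge c\tilde K^2\log(d/\beta).$$
If $D_G\le2K$, then $d\ge D_G/4$. If $D_G>2K$, then $\tilde K^2\log D_G\le K^2\log^2D_G\le K^2D_G$, which the first term covers. In either case $m\ge c\tilde K^2\log(D_G/\beta)$.

**Third term.** Fix $0<s\le\log K$. Let $\omega\in\mathbb Z^m$ be independent of $A$, with independent coordinates distributed as
$$\mathbb P(\omega_i=l)=\tanh(s/2)\,e^{-s|l|}.$$
Then $\mathbb E|\omega_i|=1/\sinh s$ and $\mathbb E\omega_i^2\le2/s^2$. Put $A^{(j)}=\sqrt p\,Ae_j\in\{0,\pm1\}^m$ and $A^{(0)}=0$. Define
$$\Omega:=\big\{w\in\mathbb Z^m:\ \|w\|_1\le32m/\sinh s,\ \ \|w\|^2\le64m(1+s^{-2})\big\}.$$
We have $p\le2/K\le1/\sinh s$. By Markov's inequality, for each $j$, both $\omega$ and $\omega+A^{(j)}$ lie in $\Omega$ with probability at least $3/4$.

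Summing the probabilities of the points of $\Omega$ gives
$$\log|\Omega|\le m\Big(\frac{32s}{\sinh s}+\log\coth\frac s2\Big)\le Cm\psi(s),\qquad\psi(s):=\begin{cases}\log(e/s),&s\le1,\\e^{-s/2},&s>1.\end{cases}$$
The points $y_w:=\Delta w/\sqrt{pm}$, for $w\in\Omega$, have norm at most $R:=C\delta K^{3/2}/\min\{s,1\}$. Since $L_Hr'\ge CK^2\delta$ and $k'\le m$,
$$k'\log(L_Hr'/2R)\ge cD_H-m\psi(s).$$
By Proposition 10, either $m\psi(s)\ge cD_H$, or an admissible $H$ has all the points $y_w$ in its range.

Consider the second alternative, with $G=G_0$. For $0\le j\le N$, let $P_j$ be the law of $(A,b)$ when $b=\Delta p^{-1/2}(A^{(j)}+\omega)$. This is the mixture of $y^*=y_\omega$ with $x^*=\Delta e_j$, or with $x^*=0$ if $j=0$. The events
$$\mathcal E_j:=\{\|\hat x-\Delta e_j\|\le\delta,\ \ \sqrt p\,b/\Delta\in\Omega\},\qquad1\le j\le N,$$
are disjoint. Applying the decoder's guarantee for each value of $\omega$ in $\Omega$ gives
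$$P_j(\mathcal E_j)\ge3/4-\beta\ge1/2,\qquad\sum_{j=1}^NP_0(\mathcal E_j)\le\beta.$$
Choose $j$ with $P_0(\mathcal E_j)\le\beta/N$. By data processing,
$$\mathrm{KL}(P_j\|P_0)\ge\tfrac12\log(N/\beta)-\log2\ge cD_\beta.$$

On the other hand, shifting $\omega_i$ by $\pm1$ has relative entropy $s\,\mathbb E(|\omega_i+1|-|\omega_i|)=s\tanh(s/2)$. Conditioning on $A$, we get
$$\mathrm{KL}(P_j\|P_0)=pm\,s\tanh(s/2)\le8m\min\{s,s^2\}/\tilde K^2.$$
With $\Gamma=\tilde K^2D_\beta$, we have shown that for every $0<s\le\log K$,
$$m\psi(s)\ge cD_H\qquad\text{or}\qquad m\min\{s,s^2\}\ge c\Gamma.\tag{14}$$

If $D_H\ge\Gamma$, take $s=\sqrt{\Gamma/D_H}$. If $D_H<\Gamma$ and $2\log(e\Gamma/D_H)\le\log K$, take $s=2\log(e\Gamma/D_H)$. In both cases, either alternative in (14) gives $m\ge c\Lambda(\Gamma,D_H)$. In the remaining case $\Lambda(\Gamma,D_H)\le2K^2D_\beta$, which the first two terms cover. $\square$

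### C.3 Proof of Theorem 6(b)

After adjusting $c$, we may assume that $m\le c\tilde K^2D_\beta$ or $m\le cK^2D_H$.

In the first case, take $G=G_0$ and $H=0$. We have $Ne^{-2pm}>2\beta$. By (13), with probability greater than $\beta$ some $j\le N$ has $Ae_j=0$. Take $z=(\Delta e_j,0)$.

In the second case, let $\Omega$ be the set of vectors in $\{0,\pm1\}^m$ with at most $2pm$ nonzero entries. Then
$$|\Omega|\le p^{-2pm}(1+2p)^m\le(e/p)^{2pm}=e^{16m/K^2}.$$
The points $-\Delta w/\sqrt{pm}$, for $w\in\Omega$, include $0$ and have norm at most $\sqrt2\Delta$. Proposition 10 places them in the range of an admissible $H$. Take $G=G_0$. By Markov's inequality, $\sqrt p\,Ae_1\in\Omega$ with probability at least $1/2$. On that event,
$$z=\big(\Delta e_1,\,-\Delta Ae_1/\sqrt m\big)$$
lies in $\mathcal Z$ and satisfies $Bz=0$ and $\|z\|\ge3\delta$. $\square$
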